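# Worst-Case Divergence of Positive-Definite Thresholding with Application to Shape Matrix Estimation for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse covariance and shape matrices are often estimated by penalizing a pilot estimator subject to a floor on the eigenvalues. We show that the spectral-norm error of this estimator can be of the same order as its Frobenius-norm error bound. Consider $p\times p$ matrices with bounded spectral norm whose rows lie in an $\ell_q$ ball of radius $s_0$, and a penalty level $\lambda\ge 1/p$ that dominates the entrywise error of the pilot. If $s_0$ exceeds an absolute constant and $s_0\lambda^{1-q}\log^4(1/\lambda)$ is small, the worst-case spectral error is $\min\{(s_0p)^{1/2}\lambda^{1-q/2},\lambda^{-1}\}$, up to constants in the first term and logarithms in the second. This also holds for a fixed number of cohorts under the group penalty, or under a fused penalty with comparable tuning parameters. For the HeavyCOAT procedure of Li et al. (2023), with $p$ proportional to the sample size, the resulting rate is exact and tends to infinity. The published spectral-norm and false-positive guarantees therefore need an additional eigenvalue margin, whose order we determine.

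*Key words and phrases:* Compositional data, Eigenvalue constraint, Lower bound, Shape matrix, Spectral norm, Thresholding.

## 1. Introduction

Microbiome studies record the proportions of many taxa and ask which taxa vary together. The answer is usually a sparse matrix, from which networks and principal components are read. Accuracy in spectral norm ensures that the large eigenvalues of this matrix are real, and positive-definiteness ensures that it is a valid covariance or shape matrix. This paper studies how far enforcing the second property can damage the first.

Suppose that each row of the target satisfies $\sum_j|\sigma_{ij}|^q\le s_0$. Thresholding at level $\lambda\asymp(\log p/n)^{1/2}$ has spectral error $O(s_0\lambda^{1-q})$ (Bickel and Levina, 2008; Rothman et al., 2009), which is minimax under the conditions of Cai and Zhou (2012). Cao et al. (2019) extended thresholding to compositions, and Goes et al. (2020) extended it to the M-estimator of Tyler (1987).

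A thresholded matrix may be indefinite, so Xue et al. (2012) added the constraint $\Sigma\succeq\varepsilon I$. They proved a Frobenius-norm bound that does not require the smallest eigenvalue to stay away from zero. Rothman (2012) and Liu et al. (2014) obtained spectral-norm bounds for related estimators when it does stay away from zero. The HeavyCOAT procedure of Li et al. (2023) applies the constrained step to a regularized Tyler estimator of log-ratio data, with a fused or group penalty when there are several cohorts. For one cohort, their Theorems 1, 3 and 4 assert the absence of false positives and the rate $s_0\lambda^{1-q}$, over a class with no lower bound on the eigenvalues.

Our main contribution is the worst-case spectral error of the constrained step over this class. Under the restrictions on $s_0$, $p$ and $\lambda$ given in Section 4, it is
$$\min\{(s_0p)^{1/2}\lambda^{1-q/2},\ \lambda^{-1}\},$$
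up to a logarithmic factor in the second term. When $p/n$ has a positive limit, this is of order $(s_0\log p)^{1/2}(n/\log p)^{q/4}$, which diverges. The identity matrix, which ignores the data, has bounded error on the same class. Our example satisfies the eigenvalue constraint strictly, and the data may be Gaussian. The estimator reports a dense community, with a diverging eigenvalue, among taxa whose true shape matrix is diagonal. The three theorems above therefore do not hold as stated. They can be restored by a margin of order $s_0\lambda^{1-q}$ above the floor, and by no margin of smaller order.

The closest phenomenon that we know of is due to Soloff et al. (2020), who showed that sign constraints on a precision matrix inflate the top eigenvalue of the estimated covariance. There the inflation comes from sampling noise. Here it occurs even when the pilot equals the truth. Our construction uses a real form of the mutually unbiased bases of Wocjan and Beth (2005), factored as in the fast Fourier transform (Good, 1958).

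Section 2 describes the model and the estimator. Section 3 constructs the example, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Problem Setting

Each cohort $k=1,\dots,K$ has $n$ independent latent log-basis vectors $\mathbf Y_{k,i}=u_{k,i}\Sigma_{0,k}^{1/2}\xi_{k,i}\in\mathbb R^{p_0}$. Here $\xi_{k,i}$ is uniform on the unit sphere and $u_{k,i}$ is an independent nonzero scalar. We take the location to be zero, since the procedure does not center the data. Only the proportions of $\exp(\mathbf Y_{k,i})$ are observed.

Let $p=p_0-1$, and let $Q$ consist of the first $p$ rows of $I-\mathbf 1\mathbf 1^T/p_0$. The centered log-ratio transformation, with the last coordinate dropped, gives $\mathbf X_{k,i}=Q\mathbf Y_{k,i}$. The target $\Sigma_k$ is the leading $p\times p$ block of $\Sigma_{0,k}$, and the scale is fixed by $\operatorname{tr}\Sigma_k=p$.

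For $q\in[0,1)$, with $0^0=0$, let
$$U(q,M,s_0)=\Big\{\Sigma\succ0:\ \|\Sigma\|_2\le M,\ \max_i\sum_j|\sigma_{ij}|^q\le s_0\Big\}.$$
Fix a floor $\varepsilon\in[0,1/2]$. We write $\mathcal U(\eta)$ for the $p\times p$ members of $U(q,M,s_0)$ with trace $p$ and $\Sigma\succeq(\varepsilon+\eta)I$, and we call $\eta$ the *margin*. The largest absolute entry of a matrix is denoted by $\|\cdot\|_{\max}$.

### 2.2 The HeavyCOAT Procedure

Within each cohort, the estimation step solves
$$\tilde\Gamma=\frac{1}{1+\alpha}\frac pn\sum_{i=1}^n\frac{\mathbf X_i\mathbf X_i^T}{\mathbf X_i^T\tilde\Gamma^{-1}\mathbf X_i}+\frac{\alpha}{1+\alpha}I.\tag{2.1}$$
A unique solution exists almost surely when $\alpha>\max(0,p/n-1)$ (Sun et al., 2014). The pilot $\hat\Gamma$ is $\tilde\Gamma-\alpha I/(1+\alpha)$, rescaled to trace $p$. The next lemma is a variant of the entrywise bound of Goes et al. (2020). Put $\delta_n=(\log p/n)^{1/2}$.

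**Lemma 1.** *Let $p/n\to r\in(0,\infty)$, and fix $\alpha>r-1+M(1+\sqrt r)^2$. There is $C_0=C_0(M,r,\alpha)$ such that, for all large $n$ and all $\Sigma_0\succ0$ with $\|\Sigma_0\|_2\le M$ and $\operatorname{tr}\Sigma=p$, with probability at least $1-p^{-3}$,*
$$|\hat\gamma_{ij}-\sigma_{ij}|\le C_0\{(\sigma_{ii}\sigma_{jj})^{1/2}\delta_n+n^{-1/2}\}\quad\text{for all }i,j.$$

The thresholding step computes
$$(\hat\Sigma_1,\dots,\hat\Sigma_K)=\operatorname*{argmin}_{\text{each }\Sigma_k\succeq\varepsilon I}\ \frac12\sum_k\|\Sigma_k-\hat\Gamma_k\|_F^2+\sum_{i\ne j}\rho(\sigma_{1,ij},\dots,\sigma_{K,ij}),\tag{2.2}$$
where $\rho$ is a norm on $\mathbb R^K$. We say that $\rho$ has *level* $\lambda$ if $\rho(x)\ge\lambda\|x\|_1$ for all $x$, with equality at $x=\mathbf 1$. This covers the three penalties of Li et al. (2023):

- the lasso penalty $\lambda|x|$, for $K=1$, has level $\lambda$;
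- the fused penalty $\lambda_1\|x\|_1+\lambda_2\sum_{k<l}|x_k-x_l|$ has level $\lambda_1$;
- the group penalty $\lambda_1\|x\|_1+\lambda_2\|x\|_2$ has level $\lambda_1+\lambda_2/\sqrt K$.

## 3. Methodology

This section builds the unfavorable matrix, and we first describe the idea. Many weak positive entries hold the matrix just above the floor. The penalty erases them, and a Lagrange multiplier $\Lambda$ must restore the constraint. We arrange that, on a large index set $B$, most entries of $\Lambda$ equal $2\lambda$ or $-\lambda$ and average to zero. Soft thresholding turns these into $\lambda$ and $0$, which creates a multiple of $\mathbf 1_B\mathbf 1_B^T$. This spike is orthogonal to the range of $\Lambda$, so the constraint does not limit it. The work lies in forcing such a $\Lambda$, which has high rank, with a sparse matrix.

### 3.1 Frame Step

Let $\mathbb F$ be the field with $L=3^h$ elements. Write $t\in\mathbb F$ as $(t_1,\dots,t_h)\in\mathbb F_3^h$ in a fixed basis, and let $t[l,\tau]$ be $t$ with its $l$th coordinate replaced by $\tau$. On real vectors indexed by $\mathcal I=\mathbb F\times\mathbb F\times\mathbb F_3$, define
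$$(\Pi y)(a,t,j)=y(a,t,j)-\frac13\sum_{j'}y(a,t,j'),\qquad (S_\beta y)(a,t,j)=y(a+\beta t,t,j),$$
$$(F_ly)(a,t,j)=\sum_{\tau\in\mathbb F_3}y(a,t[l,\tau],j+t_l\tau),\qquad G_{\beta,l}=F_l\cdots F_1S_\beta,$$
for $1\le l\le h$ and a *slope* $\beta\in\mathbb F$. The matrix $\Pi$ is an orthogonal projection of rank $2L^2$ with $\Pi\mathbf 1=0$, and $S_\beta$ is a permutation matrix.

**Lemma 2.** *The matrices $S_\beta$ and $F_l$ commute with $\Pi$, and $\|F_l\Pi y\|^2=3\|\Pi y\|^2$. For $\beta\ne\beta'$, the entries of $\Pi$, $G_{\beta,l}\Pi$ and $G_{\beta,l}\Pi G_{\beta',l'}^T$ lie in $\{2/3,-1/3,0\}$. In $G_{\beta,h}\Pi G_{\beta',h}^T$, one third of the entries equal $2/3$ and the others equal $-1/3$.*

### 3.2 Network Step

Choose $m\le L$ slopes and positive integers $N$ and $f$ with $2^f\ge mNL$. We arrange *sites* in layers, and each site carries one copy of $\mathcal I$.

- Layer $0$ has $2^f$ sites, labeled by binary strings.
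- Layer $l$, for $1\le l\le h$, has $N3^{h-l}$ sites of each slope. Each has three children in layer $l-1$, of the same slope if $l\ge2$.
- Layer $h+1$ has $N$ sites of each slope. Each has one child of the same slope in layer $h$.

No site is a child twice. Our matrices are indexed by the coordinates of all the sites. Let $B$ be the set of coordinates in layer $h+1$, so that $b=|B|=3mNL^2$, and let $I_B$ be the coordinate projection onto $B$.

Define linear maps $V$ and $T$ by their values at a site $v$. Here $\beta$ is the slope of $v$, and $\bar x_v$ is the average of $x_w$ over the children $w$ of $v$.

| Layer of $v$ | $(Vy)_v$ | $(Tx)_v$ |
|---|---|---|
| $0$, with $v=v_1\cdots v_f$ | $\Pi y$ | $\Pi(x_{v_2\cdots v_f0}+x_{v_2\cdots v_f1})/2$ |
| $1$ | $G_{\beta,1}\Pi y$ | $F_1S_\beta\Pi\bar x_v$ |
| $l=2,\dots,h$ | $G_{\beta,l}\Pi y$ | $F_l\Pi\bar x_v$ |
| $h+1$ | $4G_{\beta,h}\Pi y$ | $4\bar x_v$ |

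Then $TV=V$. On layer $0$, the map $T$ averages along the de Bruijn graph.

Let $\theta>0$, and let $s\le2^f$ be a power of two. Split layer $0$ into groups of $s$ sites. Let $W$ have entry $\theta/4$ between copies of the same element of $\mathcal I$ at sites of the same group, including the diagonal, and zero elsewhere. Set
$$A=\frac{(I-T)^T(I-T)}{100},\qquad \kappa=\theta mNL,\qquad D=\frac{\theta}{16}I_BVV^TI_B+\frac\theta3\mathbf 1_B\mathbf 1_B^T,$$
$$\Theta=A-\kappa I_B+W,\qquad \Theta^*=A-\kappa I_B+D.$$
The matrix $\varepsilon I+\Theta$ will be a block of the truth, while the estimate will be close to $\varepsilon I+\Theta^*$.

**Lemma 3.** *There are absolute constants $c_2\in(0,1)$ and $s_1$ with the following property. Let $\theta\le1/3$ and $\ell=\log(1/\theta)$, let $s\ge s_1$ be a power of two, and suppose that*
$$s\theta\ell^4\le c_2,\qquad (4\theta)^{-1}\le P\le c_2\theta^{-4}\ell^{-16}/s.$$
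*Then $h,m,N,f$ can be chosen so that $\Theta$ has at most $P$ rows, $b\ge\sqrt{sP}/54$, and the following hold.*

*(a) We have $(s\theta/32)I\preceq\Theta\preceq I/2$, and $\Theta$ is diagonal on $B\times B$. Apart from at most $784$ entries, each row has at most $s$ nonzero entries, all equal to $\theta/4$.*

*(b) We have $\mathbf 1_B^T(\Theta^*-\Theta)\mathbf 1_B=\theta b^2/3$. At least $0.3b^2$ off-diagonal entries of $\Theta^*$ in $B\times B$ equal $\theta$.*

*(c) For every $\lambda\in[\theta,2\theta]$ and symmetric $E$ with $\|E\|_{\max}\le\lambda/50$, there is a symmetric $R$ with $\|R\|_F\le\theta b/6$ such that $\Theta^*$ minimizes*
$$\tfrac12\|X-(\Theta+E+R)\|_F^2+\lambda\sum_{i\ne j}|x_{ij}|\quad\text{over }X\succeq0.$$

## 4. Theoretical Properties

Theorems 1–2 are deterministic and apply to any symmetric pilots. Theorems 3–4 specialize them to HeavyCOAT. Define
$$\varphi(\lambda)=s_0\lambda^{1-q},\qquad\psi(\lambda)=(s_0p)^{1/2}\lambda^{1-q/2}.$$
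These are the spectral and Frobenius rates of ordinary thresholding. Below, $c_0$, $c_1$ and $s_*$ are positive absolute constants. We call $\lambda$ *admissible* if $\lambda\le1/3$ and $\varphi(\lambda)\log^4(1/\lambda)\le c_0$.

**Theorem 1.** *Let $M\ge2$ and $s_0\ge s_*$, and let $\lambda_0\ge1/p$ be admissible. There is $\Sigma\in\mathcal U(\varphi(\lambda_0)/128)$ with the following property. For every $K$, all pilots with $\max_k\|\hat\Gamma_k-\Sigma\|_{\max}\le\lambda_0/50$, and every penalty with admissible level $\lambda\ge\lambda_0$,*
$$\frac1K\sum_k\|\hat\Sigma_k-\Sigma\|_2\ \ge\ \omega:=c_1\min\Big\{\psi(\lambda_0),\ \frac1{\lambda\log^8(1/\lambda)}\Big\}.$$
*Moreover, there is a set $B$ with $|B|\ge\omega/\lambda$ such that $\Sigma$ is diagonal on $B\times B$, while the $\hat\Sigma_k$ have on average at least $|B|^2/4$ nonzero off-diagonal entries there.*

One matrix serves all admissible $\lambda\ge\lambda_0$, so the bound covers any data-driven level in that range. For a given level, it does not depend on $\lambda_2$ or on the number of cohorts.

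**Theorem 2.** *Let $\rho$ have level $\lambda\le1$ and satisfy $\rho(x)\le H\lambda\|x\|_1$. Suppose that $\Sigma_k\in\mathcal U(0)$ and $\|\hat\Gamma_k-\Sigma_k\|_{\max}\le\lambda/2$ for all $k$. There is $C=C(K,H,M)$ such that:*

*(a) $\max_k\|\hat\Sigma_k-\Sigma_k\|_2\le C\min\{\psi(\lambda),\lambda^{-1}\}$.*

*(b) If every $\Sigma_k\in\mathcal U(C\varphi(\lambda))$, then $\max_k\|\hat\Sigma_k-\Sigma_k\|_2\le C\varphi(\lambda)$, and an entry that is zero in every $\Sigma_k$ is zero in every $\hat\Sigma_k$.*

One may take $H=\sqrt K$ for the group penalty and $H=1+(K-1)\lambda_2/\lambda_1$ for the fused penalty. The bound $\psi(\lambda)$ follows the Frobenius-norm argument of Xue et al. (2012). Part (b) is the familiar observation that the constraint is inactive when the margin is large. Theorem 1 with $\lambda=\lambda_0$ shows that $\psi(\lambda)$ is attained in spectral norm until it comes within a logarithmic factor of the ceiling $\lambda^{-1}$.

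For example, consider the estimator of Xue et al. (2012) for Gaussian data, with $q=0$, fixed $s_0\ge s_*$, $p\ge n^2$ and $\log p=o(n)$. If $\lambda$ is a large multiple of $\delta_n$, the sample covariance meets both pilot conditions with probability tending to one. Ordinary thresholding then has error $O(\delta_n)$. With the constraint, the worst-case error is $1/\delta_n$, up to a factor $\log^8(1/\delta_n)$.

For HeavyCOAT, we fix $K$, $q$, $M\ge2$ and $\alpha$, let $s_0$ and $\varepsilon$ depend on $n$, and assume:

(A1) $p/n\to r\in(0,\infty)$ and $\alpha>r-1+M(1+\sqrt r)^2$.

(A2) $s_0\ge s_*$ and $\varphi(\delta_n)\log^4n\to0$.

(A3) The penalty has level $\lambda=C_1\delta_n+C_2s_0/p$, with fixed $C_1>0$ and $C_2\ge0$.

Assumptions (A1) and (A3) are the regime and tuning of Li et al. (2023). Apart from the logarithm, the second part of (A2) says that their rate tends to zero. Write $\varphi_n=\varphi(\delta_n)$ and
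$$\psi_n=\psi(\delta_n)\asymp(s_0\log p)^{1/2}(n/\log p)^{q/4}\to\infty.$$

**Theorem 3.** *Under (A1)–(A3), there are constants $\varepsilon_0,c>0$ such that the following holds for all large $n$ and every $\varepsilon\in[0,\varepsilon_0]$. There is $\Sigma_0\in U(q,M,s_0)$, with leading block $\Sigma\in\mathcal U(c\varphi_n)$, such that if every cohort has shape $\Sigma_0$, then with probability at least $1-Kp^{-3}$,*
$$\frac1K\sum_k\|\hat\Sigma_k-\Sigma\|_2\ge c\psi_n,\qquad \frac1K\sum_k\#\{(i,j):\hat\sigma_{k,ij}\ne0=\sigma_{ij}\}\ge c\,s_0p\,\delta_n^{-q}.$$

For $K=1$, this contradicts Theorems 1, 3 and 4 of Li et al. (2023) as stated, for every choice of $C_1$ and $C_2$ and every sufficiently small floor. The next theorem gives the correct rate. Let $\mathcal R(\eta)$ be the supremum of $E\{K^{-1}\sum_k\|\hat\Sigma_k-\Sigma_k\|_2^2\}$ over all $\Sigma_{0,k}\in U(q,M,s_0)$ with $\Sigma_k\in\mathcal U(\eta)$.

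**Theorem 4.** *Assume (A1)–(A3), with $C_1\ge200C_0M$ and $\rho(x)\le H\lambda\|x\|_1$ for a fixed $H$. There are constants $c,C>0$ such that, for all large $n$ and every $\varepsilon\in[0,1/2]$,*
$$c\psi_n^2\le\mathcal R(\eta)\le C\psi_n^2\quad\text{if }0\le\eta\le c\varphi_n,\qquad\qquad\mathcal R(\eta)\le C\varphi_n^2\quad\text{if }\eta\ge C\varphi_n.$$

Thus the worst-case risk passes from diverging to vanishing when the margin changes by a constant factor.

## 5. Conclusion

Under (A1)–(A3) and for a large tuning constant, the worst-case spectral error of HeavyCOAT is of exact order $\psi_n$. The loss comes entirely from the constraint in (2.2), and a known device avoids it. One may threshold without the constraint and then add the smallest multiple of $I$ that restores the floor. On $\mathcal U(0)$ this keeps the off-diagonal support and at most doubles the spectral error (Choi et al., 2019).

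Our results concern the worst case. The constants, including $s_*$, are very large, and we make no claim about typical data sets. The example has nonzero entries below $\lambda$, so it does not address sign consistency under a minimum-signal condition (Theorem 2 of Li et al., 2023). We do not know whether the logarithms in Theorem 1 are necessary.

## Supplementary Materials

### S1. Three Facts about Problem (2.2)

For a $K$-tuple of matrices, a bold symbol such as $\hat{\boldsymbol\sigma}_{ij}\in\mathbb R^K$ collects the $(i,j)$ entries.

**(F1)** A feasible tuple solves (2.2) if and only if $\hat\Sigma_k-\hat\Gamma_k+Z_k=\Lambda_k$ for all $k$. Here $\Lambda_k\succeq0$, $\Lambda_k(\hat\Sigma_k-\varepsilon I)=0$, and $Z_k$ is symmetric with zero diagonal and $\mathbf z_{ij}\in\partial\rho(\hat{\boldsymbol\sigma}_{ij})$ for $i\ne j$. These are the Karush–Kuhn–Tucker conditions, and Slater's condition holds.

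**(F2)** The solution is a proximal map of the pilots, so it is 1-Lipschitz in the norm $(\sum_k\|\cdot\|_F^2)^{1/2}$ (Moreau, 1965).

**(F3)** Suppose that $|\hat\gamma_{k,ij}|\le\lambda$ for all $k$, $i\in J$ and $j\notin J$. Then the $J\times J$ blocks of the solution solve (2.2) for the $J\times J$ blocks of the pilots. Indeed, zeroing the entries between $J$ and its complement preserves feasibility. It does not increase the objective, because $x^T\hat{\boldsymbol\gamma}_{ij}\le\rho(x)$ for these pairs. The unique solution is thus block diagonal, and the problem separates. Mazumder and Hastie (2012) give the analogous rule for the graphical lasso.

### S2. Proof of Lemma 1

Let $\Gamma=Q\Sigma_0Q^T$. Then $\|\Gamma\|_2\le M$. Each coordinate of $\Sigma_0\mathbf 1/p_0$ is at most $Mp^{-1/2}$ in absolute value, so $\|\Gamma-\Sigma\|_{\max}\le3Mp^{-1/2}$. Equation (2.1) is unchanged by rescaling individual observations, so we may replace them by independent $x_i\sim N(0,\Gamma/p)$. Each event below has probability $1-O(p^{-4})$.

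By (2.1), $\tilde\Gamma$ is proportional to $\Psi=I+\sum_iw_ix_ix_i^T$, where the positive weights satisfy
$$w_ix_i^T\Psi^{-1}x_i=\vartheta:=p/\{n(1+\alpha)\}.$$
Let $G=(x_i^Tx_j)_{i,j\le n}$, and define the increasing functions
$$d_i(w)=wx_i^T\Big(I+w\sum_jx_jx_j^T\Big)^{-1}x_i=[wG(I+wG)^{-1}]_{ii},\qquad\bar d=\frac1n\sum_id_i.$$

An $n\times p$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|G\|_2\le M(1+r^{-1/2})^2+o(1)$, and the condition on $\alpha$ gives $\vartheta\|G\|_2\le1-c$ for some $c>0$. Bernstein's inequality gives $\operatorname{tr}G/n=1+o(1)$. In terms of the eigenvalues of $G$, one checks that
$$\bar d(w)\ge\frac{w\operatorname{tr}G/n}{1+w\|G\|_2},\qquad w\bar d'(w)\ge\frac{\bar d(w)}{1+w\|G\|_2}.$$
So $\bar d(w_*)=\vartheta$ for some $w_*=O(1)$. With $w_\pm=w_*\exp(\pm C'\delta_n)$, it follows that $\bar d(w_+)\ge\vartheta+c'C'\delta_n$ and $\bar d(w_-)\le\vartheta-c'C'\delta_n$, where $c'>0$ does not depend on $C'$.

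The law of $G$ is orthogonally invariant, and $w_\pm$ depend only on its spectrum. Given the spectrum, $d_i(w_\pm)$ is a 2-Lipschitz function of a uniform unit vector, with mean $\bar d(w_\pm)$. It deviates from this mean by more than $t$ with probability at most $2e^{-c''nt^2}$ (Vershynin, 2018, Theorem 5.1.4). For large $C'$, we obtain $d_i(w_-)<\vartheta<d_i(w_+)$ for all $i$.

We now compare extreme weights, as in Couillet et al. (2015). If $w_i$ is the largest weight, then $\Psi\preceq I+w_i\sum_jx_jx_j^T$. Thus $d_i(w_i)\le\vartheta$, and $w_i<w_+$. Likewise, the smallest weight exceeds $w_-$. Hence $w_i/w_*=1+O(\delta_n)$ uniformly in $i$.

By Bernstein's inequality, the $(j,l)$ entry of $(p/n)\sum_ix_ix_i^T$ is within $O\{(\gamma_{jj}\gamma_{ll})^{1/2}\delta_n\}$ of $\gamma_{jl}$, for all $j,l$. By the Cauchy–Schwarz inequality, this remains true after inserting the weights $w_i/w_*$. The weighted matrix has trace $p\{1+O(\delta_n)\}$, so the same bound holds for its rescaling $\hat\Gamma$. The bound on $\|\Gamma-\Sigma\|_{\max}$ completes the proof. ∎

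### S3. Proof of Lemma 2

Both $S_\beta$ and $F_l$ commute with shifts of $j$, and hence with $\Pi$. Let $y=\Pi y$, and fix all arguments except $t_l$ and $j$. Then
$$\sum_{t_l,j}\Big\{\sum_\tau y(\tau,j+t_l\tau)\Big\}^2=3\sum_{\tau,j}y(\tau,j)^2+\sum_{\tau\ne\tau'}\sum_{t_l,j}y(\tau,j+t_l\tau)\,y(\tau',j+t_l\tau').$$
For $\tau\neq\tau'$, the map $(t_l,j)\mapsto(j+t_l\tau,j+t_l\tau')$ is a bijection of $\mathbb F_3^2$. Each cross term therefore factors into two sums that vanish.

By induction on $l$,
$$(G_{\beta,l}y)(a,t,j)=\sum_{u:\ u_i=t_i\text{ for }i>l}y(a+\beta u,\ u,\ j+t_1u_1+\dots+t_lu_l).$$
Thus each row of $G_{\beta,l}$ is the indicator of a set lying above a line $\{(a+\beta u,u):u\in\mathbb F\}$ in $\mathbb F^2$. The set has at most one element above each point of the line, and exactly one if $l=h$. An entry of $\Pi$ is $2/3$ or $-1/3$ when its two indices lie above the same point, and zero otherwise. Lines of different slopes meet in exactly one point, which gives the stated values. The proportion one third follows because the rows of $G_{\beta,h}\Pi G_{\beta',h}^T$ sum to zero. ∎

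### S4. Proof of Lemma 3

Throughout, $c_2$ is sufficiently small. Note that $\ell\ge1$ and $\theta\le c_2$.

**Step 1: Parameters.** Put $g=10^{-6}\ell^{-3}$ and $b_0=\sqrt{sP}/27$. Then $s\theta\le g$. Let $h$ be the least integer with $h\ge9$ and $L=3^h\ge3\theta b_0/g$. Set $m=100h^2$, which is at most $L$, and $N=\lfloor b_0/(3mL^2)\rfloor$. Let $f$ be the largest integer with $3L^22^f\le P/2$.

We have $L\le3^9+9\theta b_0/g$. Also, $\theta b_0/g\le10^6c_2\sqrt{P/s}/\ell$ and $\sqrt{P/s}\ge\ell^2/(2\sqrt{c_2})$. Hence
$$L\le\sqrt{P/s}/(100\ell).\tag{S.1}$$
Since $P\le\theta^{-4}$, it follows that $h\le2\ell$ and $f\le6\ell$.

If $h>9$, then $L<9\theta b_0/g$, so that
$$3mL^2\le10^{17}\ell^8\theta^2b_0^2\le10^{17}\sqrt{c_2}\,b_0\le b_0.$$
If $h=9$, then $3mL^2$ is an absolute constant, while $b_0\ge1/(54\sqrt{c_2})$. In both cases $N\ge1$, and so $b_0/2\le b\le b_0$. Using $mNL=b/(3L)$ and (S.1), we get
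$$2^f>\frac{P}{12L^2}\ge\max\{s,(h+16)mNL\},\qquad\kappa=\frac{\theta b}{3L}\le\frac g9.\tag{S.2}$$
The construction is therefore well defined. It has $3L^22^f+b(L+1)/2\le P$ coordinates.

**Step 2: The matrix $A$.** The map $T$ is a contraction from layer $0$ to itself. It is also a contraction from layer $l-1$ to layer $l$ for $1\le l\le h$, because $\|F_l\Pi\|_2=\sqrt3$ and $\|\bar x_v\|^2\le\frac13\sum_w\|x_w\|^2$. Hence $\|T\|_2\le4$ and $0\preceq A\preceq I/4$.

Each row and column of $T$ has at most 27 nonzero entries. Each row of $A$ is thus supported on at most $28^2=784$ positions, including the diagonal. The columns of $T$ indexed by $B$ vanish, so $A$ is diagonal on $B\times B$. Also $AV=0$.

Take any $x$, and let $y$ be the average of $x_v$ over layer $0$. Put $\zeta=(I-T)x$ and $e=x-Vy$, so that $e=Te+\zeta$. Let superscripts denote layers, and let $T_0$ be the action of $T$ on layer $0$. Since $T_0^fx^{(0)}$ equals $\Pi y$ at every site,
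$$e^{(0)}=\sum_{i=0}^{f-1}T_0^i\zeta^{(0)},\qquad \|e^{(0)}\|\le f\|\zeta\|.$$
By contraction, $\|e^{(l)}\|\le(f+h)\|\zeta\|$ for $l\le h$, and $\|e^{(h+1)}\|\le5(f+h)\|\zeta\|$. Therefore
$$\|e\|^2\le(h+26)(f+h)^2\|\zeta\|^2\le1792\,\ell^3\|\zeta\|^2.$$
If $x$ is orthogonal to the range of $V$, then $\|x\|\le\|e\|$. We conclude that
$$x^TAx\ge g\|x\|^2\quad\text{whenever }V^Tx=0.\tag{S.3}$$

**Step 3: Parts (a) and (b).** Let $z=Vy$ with $y=\Pi y$. By Lemma 2 and (S.2),
$$\|z\|^2=\{2^f+(h+16)mNL\}\|y\|^2\le2^{f+1}\|y\|^2,\qquad z^TWz=\frac{s\theta}4\,2^f\|y\|^2,$$
$$2\kappa\|I_Bz\|^2=\frac{32\theta b^2}{9L^2}\|y\|^2\le\frac{s\theta P}{192L^2}\|y\|^2\le\frac14z^TWz.$$
Write any vector as $z+x$ with $V^Tx=0$. Since $0\preceq W\preceq(s\theta/4)I$,
$$(z+x)^T\Theta(z+x)\ge\Big(g-\frac{s\theta}4-2\kappa\Big)\|x\|^2+\frac12z^TWz-2\kappa\|I_Bz\|^2\ge\frac{s\theta}{32}\|z+x\|^2.$$
Also $\Theta\preceq A+W\preceq I/2$. The rest of (a) follows from Step 2.

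By Lemma 2, $V^T\mathbf 1_B=0$, and $W$ vanishes on $B$. This gives the identity in (b). For two coordinates in $B$ with different slopes, $\Theta^*_{ij}=D_{ij}\in\{\theta,0\}$. The value $\theta$ occurs $b^2(1-1/m)/3\ge0.3b^2$ times.

**Step 4: Part (c).** Since $V^TI_BV=16mNL\,\Pi$ and $V^T\mathbf 1_B=0$, we have $DV=\kappa I_BV$. Hence $\Theta^*V=0$. If $V^Tx=0$, then $x^T\Theta^*x\ge(g-\kappa)\|x\|^2$, by (S.3) and $D\succeq0$. Thus $\Theta^*\succeq0$. Define
$$\Lambda=\frac{3(\lambda+\theta)}{32}VV^T.$$
Then $\Lambda\succeq0$ and $\Lambda\Theta^*=0$.

Let $Z$ be symmetric with zero diagonal and $|Z_{ij}|\le\lambda$, and suppose that $Z_{ij}=\lambda\operatorname{sgn}\Theta^*_{ij}$ at the nonzero off-diagonal entries of $\Theta^*$. By (F1), $\Theta^*$ is the required minimizer when
$$R=D-\Lambda-W-E+Z.$$
It remains to choose $Z$ so that $\|R\|_F\le\theta b/6$.

Let $\Omega$ be the set of pairs of coordinates outside layer $0$ that have the same slope. A subscript $\Omega$ means that all other entries are set to zero. If $V_\beta$ consists of the rows of $V$ with slope $\beta$, then $V_\beta^TV_\beta=(h+16)NL\,\Pi$. Consequently,
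$$\|(VV^T)_\Omega\|_F=\sqrt{2m}\,(h+16)NL^2=\frac{\sqrt2(h+16)b}{3\sqrt m}.$$
The same computation on $B$ holds with $16$ in place of $h+16$. Hence
$$\|\Lambda_\Omega\|_F\le\frac{(h+16)\theta b}{7\sqrt m},\qquad\|D_\Omega\|_F\le\frac{\theta b}{\sqrt m}.$$

Put $\Lambda^\circ=\Lambda-\Lambda_\Omega$ and $R^\circ=R-D_\Omega+\Lambda_\Omega$. By Lemma 2, $|\Lambda^\circ_{ij}|\le(\lambda+\theta)/4\le\lambda/2$ outside $B\times B$. There are three kinds of pairs.

1. *Pairs in $B\times B$ with different slopes.* Here $(D_{ij},\Lambda_{ij})$ equals $(\theta,\lambda+\theta)$ or $(0,-(\lambda+\theta)/2)$. The choice $Z_{ij}=\Lambda_{ij}-D_{ij}$ is allowed, and it gives $R^\circ_{ij}=-E_{ij}$.
2. *Pairs in $B\times B$ with the same slope, diagonal pairs, and pairs with $A_{ij}\ne0$.* There are at most $b^2/m+784P$ of these. Any allowed $Z_{ij}$ gives $|R^\circ_{ij}|\le2\lambda\le4\theta$.
3. *All other pairs.* Here $\Theta^*_{ij}=D_{ij}=0$. The choice $Z_{ij}=\Lambda^\circ_{ij}+W_{ij}+E_{ij}$ is at most $\lambda$ in absolute value, and it gives $R^\circ_{ij}=0$.

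Adding these bounds, and using $\sqrt m=10h$ with $h\ge9$, we obtain
$$\|R\|_F\le\theta b\Big\{\frac{(h+16)/7+5}{10h}+\frac1{25}\Big\}+112\,\theta\sqrt P\le0.14\,\theta b+112\,\theta\sqrt P.$$
Finally, $\sqrt P\le54b/\sqrt{s_1}$, so the right side is at most $\theta b/6$ when $s_1$ is large. ∎

### S5. Proof of Theorem 1

Let $\theta_j=2^j\lambda_0$ and $\ell_j=\log(1/\theta_j)$. Consider those $j\ge0$ for which $[\theta_j,2\theta_j)$ contains an admissible $\lambda$. Let $s^{(j)}$ be the largest power of two not exceeding $s_0\theta_j^{-q}/2$, and put
$$P_j=\min\{2^{-j-2}p,\ c_2\theta_j^{-4}\ell_j^{-16}/s^{(j)}\}.$$
Take $s_*=\max(4s_1,1568)$, so that $s^{(j)}\ge s_0\theta_j^{-q}/4\ge s_1$. Since $\ell_j\le2\log(1/\lambda)$, we have $s^{(j)}\theta_j\ell_j^4\le8c_0\le c_2$ for small $c_0$.

The first term in $P_j$ is at least $1/(4\theta_j)$, because $p\lambda_0\ge1$. The second is at least $\theta_j^{-3}\ell_j^{-12}$, which also exceeds $1/(4\theta_j)$ because $\theta_j\le c_0$ is small. Lemma 3 therefore supplies matrices $\Theta_j$ and $\Theta_j^*$.

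Let $\Sigma$ be block diagonal, with blocks $\varepsilon I+\Theta_j$ and a last block $\tau I$. The former have norm at most one and occupy at most $p/2$ coordinates, so some $\tau\in[1,2]$ gives trace $p$. Their rows satisfy
$$\sum_l|\sigma_{il}|^q\le784+s^{(j)}\theta_j^q\le s_0.$$
The margin is at least $\min_js^{(j)}\theta_j/32\ge\varphi(\lambda_0)/128$. Thus $\Sigma$ belongs to the stated class.

Now fix an admissible $\lambda\in[\theta_j,2\theta_j)$. By (F3), we may restrict attention to block $j$, and we drop that index. Write the pilots on this block as $\varepsilon I+\Theta+E_k$, and let $R_k$ be given by Lemma 3(c).

For the modified pilots $\varepsilon I+\Theta+E_k+R_k$, the tuple with every member equal to $\varepsilon I+\Theta^*$ solves (2.2) with the penalty $\lambda\|\cdot\|_1$. It also solves (2.2) with $\rho$, because $\rho\ge\lambda\|\cdot\|_1$ with equality on constant vectors. By (F2),
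$$\frac1K\sum_k\|\hat\Sigma_k-\varepsilon I-\Theta^*\|_F^2\le(\theta b/6)^2.\tag{S.4}$$
Testing against $\mathbf 1_B/\sqrt b$ and using Lemma 3(b) gives
$$\frac1K\sum_k\|\hat\Sigma_k-\Sigma\|_2\ge\frac{\theta b}3-\frac{\theta b}6\ge\frac{\theta\sqrt{sP}}{324}\ge\frac1{324}\min\Big\{\frac{\psi(\lambda_0)}4,\ \frac{\sqrt{c_2}}{\theta\ell^8}\Big\}.$$
The last step uses $\theta_j^2s^{(j)}2^{-j-2}p\ge2^{j(1-q)}\psi(\lambda_0)^2/16$. For small $c_1$ the right side is at least $\omega$, and then $b\ge\omega/\lambda$.

By (S.4), on average at most $b^2/36$ of the off-diagonal entries where $\Theta^*$ equals $\theta$ are estimated as zero. At least $(0.3-1/36)b^2\ge b^2/4$ nonzero entries remain in $B\times B$. ∎

### S6. Proof of Theorem 2

Put $\Delta_k=\hat\Sigma_k-\Sigma_k$, $E_k=\hat\Gamma_k-\Sigma_k$ and $\nu=(H+1)\lambda$. Every subgradient $\mathbf z$ of $\rho$ satisfies $\|\mathbf e_{ij}-\mathbf z\|_\infty\le\nu$. We use the inequality $\min(\lambda,|x|)\le\lambda^{1-q}|x|^q$, and the fact that the trace condition forces $s_0\ge1$.

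(a) By (F1), $\langle\Lambda_k,\Delta_k\rangle=-\langle\Lambda_k,\Sigma_k-\varepsilon I\rangle\le0$. Hence
$$\sum_k\|\Delta_k\|_F^2\le\sum_{i,j}\boldsymbol\Delta_{ij}^T(\mathbf e_{ij}-\mathbf z_{ij}).$$
Each summand is at most $(\|\boldsymbol\Delta_{ij}\|^2+K\nu^2)/2$. For $i\ne j$ it is also at most $\nu\|\boldsymbol\sigma_{ij}\|_1$, because $\hat{\boldsymbol\sigma}_{ij}^T\mathbf z_{ij}=\rho(\hat{\boldsymbol\sigma}_{ij})\ge\hat{\boldsymbol\sigma}_{ij}^T\mathbf e_{ij}$. Therefore
$$\sum_k\|\Delta_k\|_F^2\le pK\nu^2+\sum_{i\ne j}\min(K\nu^2,2\nu\|\boldsymbol\sigma_{ij}\|_1)\le C\psi(\lambda)^2.$$

For the second bound, fix $i$ and let $x_k$ be row $i$ of $\hat\Sigma_k-\varepsilon I$. Summing the identities $[\Lambda_k(\hat\Sigma_k-\varepsilon I)]_{ii}=0$ over $k$ gives
$$\sum_k\|x_k\|^2+\sum_{j\ne i}\rho(\hat{\boldsymbol\sigma}_{ij})\le(M+1)\sum_k\|x_k\|+\frac\lambda2\sum_{j\ne i}\|\hat{\boldsymbol\sigma}_{ij}\|_1.$$
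It follows that
$$\sum_k\|x_k\|^2+\lambda\sum_{j\ne i}\|\hat{\boldsymbol\sigma}_{ij}\|_1\le K(M+1)^2.$$
Every row of $\hat\Sigma_k$ thus has $\ell_1$ norm at most $C/\lambda$, and so $\|\Delta_k\|_2\le M+C/\lambda$.

(b) Let $\check\Sigma_k$ solve (2.2) without the constraint. Its diagonal is that of $\hat\Gamma_k$. For $i\ne j$, the vector $\check{\boldsymbol\sigma}_{ij}$ is the proximal map of $\rho$ evaluated at $\boldsymbol\sigma_{ij}+\mathbf e_{ij}$. This map is 1-Lipschitz and sends $\mathbf e_{ij}$ to zero, so $\|\check{\boldsymbol\sigma}_{ij}\|\le\|\boldsymbol\sigma_{ij}\|$. Common zeros are therefore preserved, and
$$\|\check{\boldsymbol\sigma}_{ij}-\boldsymbol\sigma_{ij}\|_\infty\le\min(\nu,2\|\boldsymbol\sigma_{ij}\|_1).$$
Summing along rows gives $\|\check\Sigma_k-\Sigma_k\|_2\le C\varphi(\lambda)$. Under the margin condition $\check\Sigma_k$ is feasible, so it equals $\hat\Sigma_k$. ∎

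### S7. Proofs of Theorems 3 and 4

By (A2), $s_0=o(1/\delta_n)$. Since $p\delta_n^2\asymp\log p$, we have $\lambda=\{C_1+o(1)\}\delta_n$. Also,
$$\psi_n^2=\varphi_np\delta_n=o(\delta_n^{-1}\log p),$$
so the minimum in Theorem 1 is attained by its first term whenever $\lambda_0\asymp\lambda\asymp\delta_n$ and $n$ is large.

**Theorem 3.** Put $a=\min\{1,(C_1/(200C_0))^2\}$ and $\varepsilon_0=a/2$. Apply Theorem 1 in dimension $\lfloor p/2\rfloor$, with $M=2$, floor $\varepsilon/a$ and $\lambda_0=\lambda/a$. This level is admissible for large $n$, by (A2). Call the resulting matrix $\Sigma'$.

Set $\Sigma=\operatorname{diag}(a\Sigma',\tau I)$, with $\tau\in[1,2]$ chosen to give trace $p$, and set $\Sigma_0=\operatorname{diag}(\Sigma,1)$. Then $\Sigma_0\in U(q,M,s_0)$ and $\Sigma\in\mathcal U(c\varphi_n)$.

By Lemma 1, with probability at least $1-Kp^{-3}$, every pilot entry in a row of the first block has error at most
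$$C_0(2\sqrt a\,\delta_n+n^{-1/2})\le\lambda/50.$$
By (F3), that block is estimated separately. Dividing the pilots, the floor and $\rho$ by $a$ divides the solution by $a$. Theorem 1 now gives an average error of at least $c\psi_n$, and on average at least $c\psi_n^2/\delta_n^2=c\,s_0p\,\delta_n^{-q}$ false positives. ∎

**Theorem 4.** Here $a=1$ and $\varepsilon_0=1/2$, so the lower bound follows from Theorem 3 and Jensen's inequality.

For the upper bounds, Lemma 1 gives $\max_k\|\hat\Gamma_k-\Sigma_k\|_{\max}\le\lambda/2$ with probability at least $1-Kp^{-3}$. Theorem 2 applies on this event. Off it, note that $\|\hat\Gamma_k\|_F\le\operatorname{tr}\hat\Gamma_k=p$, and that zero pilots give the solution $\varepsilon I$. By (F2), the squared loss is always $O(p^2)$. The exceptional event thus contributes $O(1/p)=O(\varphi_n^2)$ to the risk. ∎

## References

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *The Annals of Statistics* 36, 2577–2604.

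Cai, T. T. and H. H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics* 40, 2389–2420.

Cao, Y., W. Lin, and H. Li (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *Journal of the American Statistical Association* 114, 759–772.

Choi, Y.-G., J. Lim, A. Roy, and J. Park (2019). Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. *Journal of Multivariate Analysis* 171, 234–249.

Couillet, R., F. Pascal, and J. W. Silverstein (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *Journal of Multivariate Analysis* 139, 56–78.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, pp. 317–366. North-Holland.

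Goes, J., G. Lerman, and B. Nadler (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. *The Annals of Statistics* 48, 86–110.

Good, I. J. (1958). The interaction algorithm and practical Fourier analysis. *Journal of the Royal Statistical Society, Series B* 20, 361–372.

Li, D., A. Srinivasan, L. Xue, and X. Zhan (2023). Robust shape matrix estimation for high-dimensional compositional data with application to microbial inter-taxa analysis. *Statistica Sinica*, doi:10.5705/ss.202021.0147. Theorem numbers refer to the accepted version, SS-2021-0147.

Liu, H., L. Wang, and T. Zhao (2014). Sparse covariance matrix estimation with eigenvalue constraints. *Journal of Computational and Graphical Statistics* 23, 439–459.

Mazumder, R. and T. Hastie (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research* 13, 781–794.

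Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 273–299.

Rothman, A. J. (2012). Positive definite estimators of large covariance matrices. *Biometrika* 99, 733–740.

Rothman, A. J., E. Levina, and J. Zhu (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* 104, 177–186.

Soloff, J. A., A. Guntuboyina, and M. I. Jordan (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Sun, Y., P. Babu, and D. P. Palomar (2014). Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Transactions on Signal Processing* 62, 5143–5156.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics* 15, 234–251.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

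Wocjan, P. and T. Beth (2005). New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation* 5, 93–101.

Xue, L., S. Ma, and H. Zou (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association* 107, 1480–1491.
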